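# Markov sampling against the previous draw: exact solution and a squared-noise law for ensemble SVM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The tuning-free SVM ensemble SNHT keeps each draw with a Metropolis probability. As printed, it compares the draw with the previous draw, even when that draw was refused. We ask what this sampler does and what a linear SVM learns from it. The basic sampler is exactly solvable. Its refusals are distributed as the ascents of a random word whose letter probabilities are the eigenvalues of a Laplace kernel. For every loss and distribution, the kept samples form a Markov chain that converges at rate $4^{-k}$, and the constant 4 is optimal. We then consider a halfspace with instance-dependent label noise of level $\eta$. A linear SVM can have excess error of order $\eta$ for every regularization parameter. In the large-sample limit, the models of SNHT reach excess error $O(\eta^2)$ in $O(\log(1/\eta))$ rounds. We compute the coefficient of $\eta^2$ and show that it can be positive.

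**Keywords:** SVM; Markov sampling; label noise; one-dependent process; spectral gap

**Mathematics Subject Classification:** 60J05, 65C40, 68Q32

## 1. Introduction

Markov sampling trains a support vector machine (SVM) on examples selected by their loss under an earlier classifier. Xu et al. [2] studied one selection step, Zou et al. [3] repeated it, and Jiang et al. [4] combined it with boosting. Jiang, Yang, Zou and Xu [1] recently used it in SNHT, an ensemble of linear SVMs that needs no hyperparameter search. In their experiments, SNHT is more accurate than the cross-validated SVM and more resistant to noise. Their generalization bound does not explain this advantage. It contains unspecified mixing constants, and it treats the stationary law of the chain as the data distribution.

Our starting point is a detail of Algorithm 1 in [1]. Its counter advances at every draw, so a candidate is compared with the *previous draw*, whether or not that draw was kept. A Metropolis sampler would compare it with the last example kept. We take the printed algorithm at its word and ask: what chain does it generate, and what classifier does it learn?

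The Metropolis independence sampler is well understood. Liu [5] computed its spectrum, and its gap can be arbitrarily small. Douc and Robert [6] described the chain of its accepted values, and Deligiannidis and Lee [7] proved that this chain is uniformly ergodic, with a constant that depends on the target. The present sampler is closer to the descent processes of Borodin, Diaconis and Fulman [8], from whom we take the use of run probabilities. The zero-temperature limit of our eigenvalue equation appears in Knuth's account of runs in random permutations [9].

Under label noise, convex classifiers can fail badly [10]. Awasthi et al. [11] showed that hinge loss minimization is inconsistent under bounded noise, even for uniform inputs. Chang, Park and Yan [12] proved consistency of the SVM slope under conditions that include noise depending only on the true score. Specially designed algorithms are consistent without that restriction [11, 13]. Weights that are exponential in the loss arise in majorization algorithms for bounded losses [14–16], and we borrow their descent inequality. To our knowledge, none of this work determines the noise bias of SNHT.

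Our contributions are as follows.

- We solve the basic sampler exactly. The law of its decisions and the spectrum of its chain are determined by the eigenvalues of one positive kernel (Theorem 4.1).
- We find its optimal mixing rate over all losses and distributions, which is $1/4$ (Theorem 4.2).
- We prove that SNHT reduces the bias caused by label noise of level $\eta$ to order $\eta^2$, and we find the exact coefficient (Theorem 4.3). In an explicit example this coefficient is positive, while the best-tuned SVM has excess error at least of order $\eta$ (Theorem 4.4).

Section 2 fixes notation and Section 3 describes the algorithm. Section 4 states the results, Section 5 discusses them, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. SVM algorithm

Let $Z=(X,Y)\in\mathbb R^d\times\{-1,1\}$ have law $\rho$, and put $V=YX$. The margin of $z=(x,y)$ under $w\in\mathbb R^d$ is $m=y\,w\cdot x$, and its hinge loss is $\ell(w,z)=(1-m)_+$. The linear SVM on a sample $S$ is

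$$\arg\min_v\Big\{\frac1{|S|}\sum_{z\in S}\ell(v,z)+\lambda|v|^2\Big\}.\tag{2.1}$$

We write $L(w)$ for the misclassification rate of $\operatorname{sgn}(w\cdot x)$, $L^*$ for the Bayes risk, and $\omega(m)=e^{-(1-m)_+}$. The positive constants $c,C$ may change from line to line.

### 2.2. U.e.M.c.

A kernel $K$ with stationary law $\pi$ defines a uniformly ergodic Markov chain (u.e.M.c.) with constants $\gamma_0<\infty$ and $\varrho<1$ if

$$\sup_z\|K^k(z,\cdot)-\pi\|_{TV}\le\gamma_0\varrho^k\qquad(k\ge1).$$

### 2.3. Noise model

The learning results use the following model. The results on the sampler do not need it.

**Assumption A.** The dimension is $d\ge2$, and $X$ has a positive $C^1$ density $g$ with $g(x)+|\nabla g(x)|\le Ce^{-|x|/C}$. For a unit vector $u$ and a continuous function $\zeta:\mathbb R^d\to(0,1]$, the label $\operatorname{sgn}(u\cdot X)$ is flipped with probability $\eta\zeta(X)$, where $0<\eta<1/2$.

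We fix $g,u,\zeta$ and let $\eta$ be small. Constants never depend on $\eta$.

Write $V=su+\xi$ with $\xi\in u^\perp$. The mislabelled examples are those with $s<0$. The density of $(V,Y)$ at $(v,y)$ is $g(yv)(1-\eta\zeta(yv))$ for $s>0$, and $\eta g(yv)\zeta(yv)$ for $s<0$. Put

$$q(v)=g(v)+g(-v),\qquad \nu_y(dv)=g(yv)\zeta(yv)1_{\{s<0\}}\,dv,\qquad\nu=\nu_1+\nu_{-1}.$$

For $w\cdot u>0$, define the *tilt* $\Delta(w)=w/(w\cdot u)-u$. Integrating $1-2\eta\zeta$ over the region where $w$ and $u$ disagree gives, with $\Delta=\Delta(w)$,

$$L(w)-L^*=\int_{u^\perp}|\Delta\cdot\xi|\,g(\xi)\,d\xi+O(|\Delta|^2+\eta|\Delta|).\tag{2.2}$$

## 3. Algorithm and large-sample limit

### 3.1. SNHT algorithm

Let the new draw $z$ and the previous draw $z'$ have labels $y,y'$, margins $m,m'$ and losses $\ell,\ell'$ under the current model $w$. The new draw is kept with probability

$$a_w(z',z)=\exp\{-(\ell-\ell')_+-\chi1_{\{y=y'\}}(m-m')_+\},\qquad\chi\in\{0,1\}.\tag{3.1}$$

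We call $\chi=0$ the *basic rule*; it is $\min\{1,e^{-\ell}/e^{-\ell'}\}$. The choice $\chi=1$ is the full rule of [1], which replaces this probability by $e^{-m}/e^{-m'}$ when it equals one and the labels agree.

**Algorithm 1 (SNHT [1]).** Start with $n$ independent training examples and a model $\hat w_0$. For $t=1,\dots,T$:

1. Draw $Z_0,\dots,Z_n$ uniformly, with replacement, from the training set.
2. For $i\ge1$, keep $Z_i$ with probability $a_{\hat w_{t-1}}(Z_{i-1},Z_i)$.
3. Solve (2.1) on the kept examples with parameter $\lambda_t>0$, obtaining $\hat w_t$.
4. Set $\hat\alpha_t=\frac12\log((1-\hat e_t)/\hat e_t)$, where $\hat e_t$ is the training error of $\hat w_t$.

Output $\hat f_T=\sum_{t=1}^T\hat\alpha_t\hat w_t$.

In [1], $\hat w_0$ is the Fisher discriminant, and the weights are divided by their sum. That sum is positive in the regime studied below, so the division does not change the classifier.

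### 3.2. Stationary law and large-sample limit

Fix $w$, and let the draws be independent with any law $\rho$, for instance an empirical one. Let $I_i$ indicate that $Z_i$ is kept. Define

$$Af(z')=\int a_w(z',z)f(z)\,\rho(dz),\qquad \Pi f=\int f\,d\rho,\qquad R=\Pi-A,$$

and put $W_w(z)=\int a_w(z',z)\,\rho(dz')$.

**Proposition 3.1.** *The kept examples form a Markov chain with kernel $K=\sum_{k\ge0}R^kA$ and stationary law $\pi\propto W_w\rho$. For the basic rule, $K(z,\cdot)\ge\pi/2$ for all $z$, and every measurable set $E$ satisfies*

$$\rho(E)^2/2\le\pi(E)\le2\rho(E).\tag{3.2}$$

Under Assumption A, define the population iteration

$$F_w(v)=\mathbb E[W_w(Z)\ell(v,Z)],\qquad w_t=\arg\min_vF_{w_{t-1}}(v).\tag{3.3}$$

The weighted density of $V$ is positive almost everywhere, so $F_w$ is strictly convex and coercive. Put $\alpha_t=\frac12\log((1-L(w_t))/L(w_t))$ and $f_T=\sum_{t=1}^T\alpha_tw_t$.

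**Proposition 3.2.** *Let Assumption A hold and fix $\eta$ and $T$. Suppose that $\hat w_0\to w_0$ and $\lambda_t\to0$ in probability as $n\to\infty$. Then $\hat w_t\to w_t$ in probability for $t\le T$. If $w_1,\dots,w_T$ and $f_T$ are nonzero, then also $L(\hat f_T)\to L(f_T)$ in probability.*

The parameters $\lambda_t$ in Theorem 4.2 of [1] satisfy this condition.

## 4. Estimating mixing and generalization ability

### 4.1. Main tools

The mixing rate comes from the following extremal property.

**Lemma 4.1.** *Let $p_1\ge p_2\ge\dots\ge0$ and $\gamma\ge0$ satisfy $\gamma+\sum_jp_j=1$. Suppose that $\tau\in\mathbb C\setminus\{0\}$, $|1+\tau|\le4$ and*

$$(1+\tau)e^{-\gamma\tau}\prod_j(1-p_j\tau)=1.$$

*Then $\tau=3$ and $p_1=p_2=1/2$.*

In the rest of this subsection, Assumption A holds and $\chi\in\{0,1\}$. Define the *pair noise measure*

$$\nu^{(2)}=\sum_{y=\pm1}S_y(s)\,\nu_y,\qquad S_y(s)=\nu_{-y}\{s'<s\}+(1-\chi)\,\nu_y\{s'<s\}.$$

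It counts a mislabelled example when the previous draw is mislabelled and lies farther from the boundary. For $\chi=1$, the two labels must also differ. Put

$$q_0=\int_{u^\perp}q,\qquad B=\int_{u^\perp}\xi\xi^{\mathsf T}q,\qquad D=\int|s|\,d\nu^{(2)},\qquad r_*=\sqrt{\frac{q_0}{eD}}.$$

With $|\nu_y|$ denoting total mass, put

$$\Delta_*=eB^{-1}\Big[\int\xi\,d\nu^{(2)}+\frac D{q_0}\int_{u^\perp}\xi\,\partial_uq-\chi\frac{|\nu_1|-|\nu_{-1}|}{r_*}\int_{u^\perp}\xi\,g\Big].\tag{4.1}$$

We use coordinates $\theta=(r,b)$ defined by $w=(r/\eta)u+b$ with $b\in u^\perp$. Let $\Psi_\eta$ be one step of (3.3) in these coordinates. Write $\Theta=(0,\infty)\times u^\perp$ and $\theta_*=(r_*,0)$.

**Proposition 4.1.** *Fix $M$ and let $|w_0|\le M$. For small $\eta$, we have $w_1\cdot u\asymp\eta^{-1/2}$ and $w_2\cdot u\asymp\eta^{-1}$, and the components of $w_1,w_2$ in $u^\perp$ are $O(1)$.*

**Proposition 4.2.** *As $\eta\to0$, the maps $\Psi_\eta$ converge locally uniformly to a continuous map $\Psi_0:\Theta\to\Theta$ that fixes $\theta_*$. There is a continuous function $\Phi$ on $\Theta$, with compact sublevel sets and unique minimizer $\theta_*$, such that $\Phi(\Psi_0(\theta))<\Phi(\theta)$ for $\theta\ne\theta_*$.*

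**Proposition 4.3.** *Let $(r',b')=\Psi_\eta(r,b)$. As $(\eta,\theta)\to(0,\theta_*)$,*

$$b'=(1-e^{-1})\,b+e^{-1}\eta\,r_*\Delta_*+o(|b|+\eta).$$

### 4.2. Main results

In the first two theorems, $\rho$ is any probability measure, $\ell\ge0$ is any finite measurable loss, and the rule is the basic one.

**Theorem 4.1.** *Let $p_1\ge p_2\ge\cdots$ be the nonzero eigenvalues of the integral operator on $L^2(\rho)$ with kernel $e^{-|\ell(z)-\ell(z')|/2}$. They are positive and sum to one.*

1. *If $J_0,J_1,\dots$ are independent with $\mathrm P(J_i=j)=p_j$, then the refusal process $(1-I_i)_{i\ge1}$ has the same law as $(1_{\{J_{i-1}<J_i\}})_{i\ge1}$.*
2. *Apart from $0$ and $1$, the spectrum of $K$ on bounded measurable functions consists of the numbers $1/(1+\tau)$, where $\tau\neq0$ solves*
$$(1+\tau)\prod_j(1-p_j\tau)=1.\tag{4.2}$$

**Theorem 4.2.** *There is an absolute constant $\gamma_0$ such that, for every $\rho$ and $\ell$,*

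$$\sup_z\|K^k(z,\cdot)-\pi\|_{TV}\le\gamma_0\,4^{-k}\qquad(k\ge1).$$

*The number 4 cannot be increased, even if $\gamma_0$ may depend on $\rho$ and $\ell$.*

The next two theorems hold for both the basic rule and the full rule of [1].

**Theorem 4.3.** *Let Assumption A hold and fix $M$. There are $C,\eta_0>0$ such that, for $\eta\le\eta_0$, $|w_0|\le M$ and $T\ge2$,*

$$L(w_T)-L^*\le C\big((2/3)^T\eta+\eta^2\big),\qquad L(f_T)-L^*\le C\big(\eta/T+\eta^2\big).$$

*Moreover,*

$$\lim_{\eta\to0}\ \limsup_{T\to\infty}\Big|\frac{L(f_T)-L^*}{\eta^2}-\int_{u^\perp}|\Delta_*\cdot\xi|\,g(\xi)\,d\xi\Big|=0,$$

*and the same holds with $w_T$ in place of $f_T$.*

**Theorem 4.4.** *Let $X$ be standard normal in $\mathbb R^2$, $u=(1,0)$, and $\zeta(x)=\frac12-\frac14\tanh x_1\tanh x_2$. Let $v_\lambda$ minimize $\mathbb E\ell(v,Z)+\lambda|v|^2$. For $|w_0|\le M$ and all small $\eta$,*

$$\inf_{\lambda\ge0}L(v_\lambda)-L^*\ge c\eta,$$

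*whereas*

$$c\eta^2\le\liminf_{T\to\infty}L(f_T)-L^*\le\limsup_{T\to\infty}L(f_T)-L^*\le C\eta^2.$$

**Remark 4.1.** In this example, a number of rounds independent of $\eta$ is enough for SNHT to beat every tuned SVM. Further rounds do not make it Bayes consistent. The consistency theorem of [1] does not apply here: besides identifying $\pi$ with $\rho$, it assumes compact inputs and an approximation condition.

## 5. Discussions and explanations

### 5.1. Comparison with Metropolis sampling

Suppose that the loss is $0$ with probability $e^{-M/2}$ and $M$ otherwise. If each draw is compared with the last kept example, both transition probabilities between the two loss levels of the kept chain are at most $e^{-M/2}$. Its spectral gap therefore tends to zero as $M\to\infty$. Comparison with the previous draw always gives a gap of at least $3/4$.

We do not compute $\gamma_0$ in Theorem 4.2. Proposition 3.1 supplies the explicit constants $(\gamma_0,\varrho)=(1,1/2)$.

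When an atomless loss is multiplied by a large constant, (4.2) tends to $e^\tau=1+\tau$. This is the equation that governs run lengths in [9].

### 5.2. Explanation of learning performance

Once the model is accurate, a mislabelled example far from the boundary is almost always refused after a correctly labelled draw. It can survive after another mislabelled draw, and such pairs have probability of order $\eta^2$. This is why $\nu^{(2)}$ appears in (4.1). For the basic rule, (3.2) shows that no model can filter more strongly. The fast mixing and the remaining bias thus have the same cause: a refused example becomes the next point of comparison.

## 6. Conclusions

Comparing each draw with its predecessor gives an exactly solvable chain whose worst-case mixing rate is $1/4$. Inside SNHT, it reduces the label-noise bias of the linear SVM to order $\eta^2$ without knowledge of $\eta$, and in general to no smaller order.

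The exact solution covers only the basic rule. The learning theorems cover the full rule, but they concern small noise, fixed dimension, and the large-sample limit with vanishing regularization. We have not determined the sample size at which the $\eta^2$ term becomes dominant, and we report no experiments.

## References

1. H. Jiang, Y. Yang, B. Zou, J. Xu, Generalization analysis of tuning-free, Markov-ensemble SVM with distributed applications, *AIMS Math.*, **11** (2026), 13683–13709.
2. J. Xu, Y. Y. Tang, B. Zou, Z. Xu, L. Li, Y. Lu, et al., The generalization ability of SVM classification based on Markov sampling, *IEEE Trans. Cybern.*, **45** (2015), 1169–1179.
3. B. Zou, C. Xu, Y. Lu, Y. Y. Tang, J. Xu, X. You, $k$-times Markov sampling for SVMC, *IEEE Trans. Neural Netw. Learn. Syst.*, **29** (2018), 1328–1341.
4. H. Jiang, B. Zou, C. Xu, J. Xu, Y. Y. Tang, SVM-Boosting based on Markov resampling: Theory and algorithm, *Neural Netw.*, **131** (2020), 276–290.
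5. J. S. Liu, Metropolized independent sampling with comparisons to rejection sampling and importance sampling, *Stat. Comput.*, **6** (1996), 113–119.
6. R. Douc, C. P. Robert, A vanilla Rao–Blackwellization of Metropolis–Hastings algorithms, *Ann. Statist.*, **39** (2011), 261–277.
7. G. Deligiannidis, A. Lee, Which ergodic averages have finite asymptotic variance? *Ann. Appl. Probab.*, **28** (2018), 2309–2334.
8. A. Borodin, P. Diaconis, J. Fulman, On adding a list of numbers (and other one-dependent determinantal processes), *Bull. Amer. Math. Soc.*, **47** (2010), 639–670.
9. D. E. Knuth, *The art of computer programming*, Vol. 3, 2nd ed., Addison-Wesley, 1998, Section 5.1.3.
10. P. M. Long, R. A. Servedio, Random classification noise defeats all convex potential boosters, *Mach. Learn.*, **78** (2010), 287–304.
11. P. Awasthi, M.-F. Balcan, N. Haghtalab, R. Urner, Efficient learning of linear separators under bounded noise, *COLT*, 2015.
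12. Y. Chang, J. Y. Park, G. Yan, Using SVM to estimate and predict binary choice models, arXiv:2601.22659.
13. I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis, Learning halfspaces with Massart noise under structured distributions, *COLT*, 2020.
14. G. Xu, Z. Cao, B.-G. Hu, J. C. Principe, Robust support vector machines based on the rescaled hinge loss function, *Pattern Recognit.*, **63** (2017), 139–148.
15. Z. Wang, Unified robust estimation, arXiv:2010.02848.
16. N. Le Roux, Tighter bounds lead to improved classifiers, arXiv:1606.09202.
17. W. K. Newey, D. McFadden, Large sample estimation and hypothesis testing, In: *Handbook of econometrics*, Vol. 4, 1994, 2111–2245.

## Appendix A. Proofs of the lemma and propositions

We use the following *convexity lemma* [17, Theorem 2.7]. If convex functions converge pointwise on an open convex set to a function with a unique minimizer in that set, then their minimizers converge to it. The same holds for convergence in probability.

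**Proof of Proposition 3.1.** The variables $I_2,I_4,\dots$ are independent with the same positive mean, so infinitely many draws are kept. After a kept draw, the future depends on the past only through that draw. Summing over the number of intervening refusals gives $K$. Since $\rho A=\rho(I-R)$ and $\rho R^k1\to0$, the sum $\rho AK$ telescopes to $\rho A=W_w\rho$.

For the basic rule, $a(z,z')+a(z',z)\ge1$. Integrating over $E\times E$ gives $\rho A1_E\ge\rho(E)^2/2$. In particular, $1/2\le\rho A1\le1$. Together with $W_w\le1$, this proves (3.2). Also $a(z,z')a(z',z'')\le a(z,z'')$, so $A^2\le A$ as kernels. Hence

$$K\ge A+RA=A+\Pi A-A^2\ge\Pi A\ge\pi/2.\qquad\blacksquare$$

**Proof of Proposition 3.2.** Suppose that $\hat w_{t-1}\to w_{t-1}$ in probability. The model $\hat w_t$ minimizes $n^{-1}\sum_iI_i(\ell(v,Z_i)+\lambda_t|v|^2)$. Fix $v$. The penalty term tends to zero.

Condition on the training set $(z_j)$ and the earlier rounds. The variables $I_i\ell(v,Z_i)$ are one-dependent, so their average has conditional variance $O_P(1/n)$. Its conditional mean is

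$$n^{-2}\sum_{j,k}a_{\hat w_{t-1}}(z_j,z_k)\,\ell(v,z_k).$$

We have $|a_w-a_{\tilde w}|\le2|w-\tilde w|(|x|+|x'|)$. By the law of large numbers for V-statistics, this mean tends to $F_{w_{t-1}}(v)$. The convexity lemma completes the induction. Finally, empirical errors converge uniformly over halfspaces, and $L$ is continuous away from zero. ∎

**Proof of Lemma 4.1.** Write $E(\tau)=e^{-\gamma\tau}\prod_j(1-p_j\tau)$ and $P(\tau)=(1+\tau)E(\tau)$.

*Real roots.* If $\tau\le-1$, then $P(\tau)\le0$. Let $-1<\tau\le3$ and $\tau\ne0$. At most two factors $1-p_j\tau$ are negative. If none is, then $P(\tau)\le(1+\tau)e^{-\tau}<1$. If one is, then $P(\tau)\le0$. If two are, then $\tau>2$ and

$$P(\tau)\le(1+\tau)(p_1\tau-1)(p_2\tau-1)\le(1+\tau)(\tau/2-1)^2\le1.$$

Equality forces $\tau=3$ and $p_1=p_2=1/2$.

*An inequality.* Put $c_0=(3+\log2)/\pi$. We claim that

$$c_0\psi+\log h\le2|1-he^{-i\psi}|\qquad(h>0,\ 0\le\psi\le\pi).\tag{A.1}$$

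Let $\kappa=2\sin(\psi/2)$. For $\psi\ge\pi/3$, use

$$2|1-he^{-i\psi}|-\log h\ge(1+h)\kappa-\log h\ge\kappa+1+\log\kappa.$$

The right side is concave in $\psi$. It equals $c_0\pi$ at $\pi$, and equals $2>c_0\pi/3$ at $\pi/3$. This proves (A.1) on $[\pi/3,\pi]$.

For $\psi\le\pi/3$, we have $\kappa\ge3\psi/\pi$, so $c_0\psi\le\frac54\kappa$. If $h\ge1$, then $|1-he^{-i\psi}|^2\ge\log^2h+\kappa^2$, and (A.1) follows from Cauchy–Schwarz. If $h<1$, it follows from $|1-he^{-i\psi}|\ge\sin\psi\ge\sqrt3\kappa/2$.

*Nonreal roots.* By conjugation, suppose that $\operatorname{Im}\tau>0$. Put $\alpha=\arg\tau$ and $\varphi=\arg(1+\tau)$, so $0<\varphi<\alpha<\pi$. Using principal logarithms, define

$$\log E=-\gamma\tau+\sum_j\log(1-p_j\tau),\qquad\Sigma=-\operatorname{Im}\log E\ge0.$$

Then $\log(1+\tau)+\log E=-2\pi ik$ for an integer $k\ge0$. We cannot have $k=0$, because

$$\frac{\log(1+\tau)+\log E}{\tau}=\int_0^1\frac{dx}{1+x\tau}-\gamma-\sum_j\int_0^{p_j}\frac{dx}{1-x\tau}$$

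has negative imaginary part. Thus $\Sigma\ge2\pi+\varphi$. On the other hand,

$$\Sigma=\operatorname{Im}\tau\,\Big(\gamma+\sum_j\int_0^{p_j}\frac{dx}{|1-x\tau|^2}\Big).$$

If $\alpha\ge\pi/2$, this is at most $\operatorname{Im}\tau\le4$. If $\pi/4\le\alpha<\pi/2$, then $|1-x\tau|\ge\sin\alpha$ gives $\Sigma\le|\tau|/\sin\alpha\le4\sqrt2$. Both bounds are below $2\pi$, so $\varphi<\alpha<\pi/4$.

Apply (A.1) to each factor $1-p_j\tau$ and add. The factor $e^{-\gamma\tau}$ contributes at most $\sqrt{1+c_0^2}\,\gamma|\tau|\le2\gamma|\tau|$ to the left side. Since $|E|=1/|1+\tau|\ge1/4$,

$$2|\tau|\ge c_0\Sigma+\log|E|\ge c_0(2\pi+\varphi)-\log4=6+c_0\varphi.$$

Hence $|\tau|^2\ge9+3c_0\varphi>9+\pi\varphi$. But $1\le|1+\tau|\le4$ gives

$$|\tau|^2=(|1+\tau|-1)^2+4|1+\tau|\sin^2(\varphi/2)\le9+4\varphi^2<9+\pi\varphi,$$

a contradiction. ∎

The next three proofs use two facts about the weights. First, by (3.1),

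$$a_w(z',z)=\omega(m)\quad\text{whenever }m'\ge\max(m,1).\tag{A.2}$$

Second, suppose that $w\cdot u>0$ and that the component of $w$ in $u^\perp$ is bounded. A correctly labelled $Z'$ then has $\ell'\le1+C|\xi'|$. Splitting according to whether $\ell'\le\ell/2$ gives

$$\mathbb E[a_w(Z',z)1_{\{s'>0\}}]\le Ce^{-\ell/C},\qquad\text{so}\qquad W_w(z)\le\eta+Ce^{-\ell/C}.\tag{A.3}$$

**Proof of Proposition 4.1.** Let $\Omega_\pm=\{0<\pm s<1,\ |\xi|<1\}$. Suppose that, for some small $\delta>0$:

- the $W_w$-weighted density of $V$ is at least $c$ on $\Omega_+$ and at least $c\delta^2$ on $\Omega_-$;
- $F_w(u/\delta)\le C\delta$.

We claim that the minimizer $v=hu+b$ of $F_w$ has $h\asymp1/\delta$ and $|b|\le C$.

Integration over $\Omega_+\cup\Omega_-$ gives $F_w(v)\ge c\delta^2|v|$, so $|v|\le C/\delta$. Also $h>0$, since otherwise integration over $\Omega_+\cap\{b\cdot\xi\le0\}$ gives $F_w(v)\ge c$. Now integrate over the part of $\Omega_+$ where $b\cdot\xi\le-|b|/2$ and $s\le(1+|b|/2)/(2+2|v|)$. This yields

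$$C\delta\ge F_w(v)\ge c\,\frac{(1+|b|)^2}{1+|v|}.$$

Hence $|b|\le C$ and $|v|\ge c/\delta$, which proves the claim.

In the first round, take $\delta=\sqrt\eta$. Since $a_w\ge e^{-|m-m'|}$ and $w_0$ is bounded, $W_{w_0}\ge c$ on $\Omega_\pm$. Also $F_{w_0}(u/\delta)\le C\delta+C\eta/\delta\le C\delta$. The claim applies.

In the second round, take $\delta=\eta$, and write $h_1=w_1\cdot u\asymp\eta^{-1/2}$. On $\Omega_+$, previous draws with $s'>2$ and $|\xi'|<1$ give $W_{w_1}\ge c$ by (A.2). On $\Omega_-$, previous draws with the opposite label, $s'<-2$ and $|\xi'|<1$ lead to certain acceptance, so $W_{w_1}\ge c\eta$. These give the two density bounds. Finally, $\ell\ge(h_1|s|-C|\xi|)_+$ for $s<0$, so (A.3) yields

$$F_{w_1}(u/\eta)\le C\eta+\int(\eta+Ce^{-\ell/C})|s|\,d\nu\le C\eta+Ch_1^{-2}\le C\eta.$$

The claim applies again. ∎

**Proof of Proposition 4.2.** Let $w,v$ have coordinates $\theta=(r,b)$ and $\theta'=(r',b')$ in a compact subset of $\Theta$. Write

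$$W_w(z)=\omega(m)+\eta U(z).$$

By (A.2),

$$|U(z)|\le\eta^{-1}\mathrm P\{m'<\max(m,1)\}\le C(1+m_+).\tag{A.4}$$

For a fixed mislabelled $z$, we have $U(z)\to S_y(s)$ as $\eta\to0$. Indeed, $\ell\asymp1/\eta$, so $\omega(m)$ and the first expectation in (A.3) are $o(\eta)$. For a mislabelled $z'$, the probability $a_w(z',z)$ tends to $0$ if $s'>s$, and to $1-\chi1_{\{y=y'\}}$ if $s'<s$.

Split $F_w(v)/\eta$ into four parts, according to the sign of $s$ and the two terms of $W_w$. Substitute $s=\eta\sigma$, except in the part with $s<0$ and weight $\eta U$. Where the hinge loss of $v$ is positive and $s>0$, we have $\sigma\le C(1+|\xi|)$. Where $s<0$, we have $m_+\le C|\xi|$, and $\omega(r\sigma+b\cdot\xi)$ decays exponentially once $|\sigma|>C|\xi|$. These bounds, (A.4) and Assumption A justify dominated convergence.

The part with $s>0$ and weight $\eta U$ is $O(\eta)$, as is the part with $s<0$ and weight $\omega$. The other two parts give

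$$\frac{F_w(v)}\eta\to J(\theta,\theta')=\int_{u^\perp}\!\int_0^\infty\omega(r\sigma+b\cdot\xi)(1-r'\sigma-b'\cdot\xi)_+\,q(\xi)\,d\sigma\,d\xi+Dr'.$$

This remains true when $\theta$ varies with $\eta$ and converges.

The function $J(\theta,\cdot)$ is strictly convex and at least $c(1+|b'|)^2/r'+Dr'$. It therefore has a unique minimizer $\Psi_0(\theta)\in\Theta$. By the convexity lemma, $\Psi_\eta(\theta_\eta)\to\Psi_0(\theta)$ whenever $\theta_\eta\to\theta$. Thus $\Psi_0$ is continuous and the convergence is locally uniform.

Define

$$\Phi(\theta)=\int_{u^\perp}\!\int_0^\infty(1-\omega(r\sigma+b\cdot\xi))\,q(\xi)\,d\sigma\,d\xi+Dr=\frac{\Lambda(b)}r+Dr,$$

where $\Lambda(b)=\int_{u^\perp}q(\xi)\int_{b\cdot\xi}^\infty(1-\omega(m))\,dm\,d\xi$. The function $\Lambda$ is convex, and $\Lambda(0)=q_0/e$. Since $q$ is even and $\omega(m)>\omega(-m)$ for $m>0$,

$$b\cdot\nabla\Lambda(b)=\int_{u^\perp}\omega(b\cdot\xi)(b\cdot\xi)\,q(\xi)\,d\xi>0\qquad(b\ne0).$$

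So $\Phi$ has compact sublevel sets, and $\theta_*$ is its only critical point.

As in [14–16], concavity of $1-e^{-\ell}$ gives

$$\Phi(\theta')-\Phi(\theta)\le J(\theta,\theta')-J(\theta,\theta).$$

Hence $\Psi_0$ strictly decreases $\Phi$ except at fixed points. The gradient of $J(\theta,\cdot)$ at $\theta$ equals $\nabla\Phi(\theta)$, so $\theta_*$ is the unique fixed point. ∎

**Proof of Proposition 4.3.** By Proposition 4.2, $\theta'=(r',b')\to\theta_*$. The first-order condition in $u^\perp$ is

$$\eta^{-1}\mathbb E[W_w(Z)1_{\{v\cdot V<1\}}\xi]=0.\tag{A.5}$$

Split it into the same four parts, with the same domination. Note that $n(\xi)=g(\xi)\zeta(\xi)+g(-\xi)\zeta(-\xi)$ is even, so $\int_{u^\perp}\xi\,n=0$.

*Part 1: $s>0$, weight $\omega$.* The density of $V$ at $\eta\sigma u+\xi$ is $q(\xi)+\eta(\sigma\partial_uq(\xi)-n(\xi))+o(\eta)$. Also

$$\int_0^{1/r_*}\sigma\,\omega(r_*\sigma)\,d\sigma=\frac1{er_*^2}=\frac D{q_0}.$$

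This part therefore equals $H+\eta(D/q_0)\int_{u^\perp}\xi\,\partial_uq+o(\eta)$, where

$$H=\int_{u^\perp}\xi\,q(\xi)\int_0^{(1-b'\cdot\xi)_+/r'}\omega(r\sigma+b\cdot\xi)\,d\sigma\,d\xi.$$

The function $H$ vanishes when $b=b'=0$. Its derivatives in $b$ and $b'$ are continuous, and at $\theta=\theta'=\theta_*$ they equal $(1-e^{-1})B/r_*$ and $-B/r_*$. Hence

$$H=r_*^{-1}B\big((1-e^{-1})b-b'\big)+o(|b|+|b'|).$$

*Part 2: $s>0$, weight $\eta U$.* By (A.2),

$$U(z)=\eta^{-1}\mathbb E\big[(a_w(Z',z)-\omega(m))1_{\{m'<\max(m,1)\}}\big].$$

For fixed $(\sigma,\xi)$, we have $m\to r_*\sigma$. The contribution of correctly labelled $Z'$ has a limit depending only on $\sigma$, because both classes have density $q_0/2$ in $s'$ at the boundary. A mislabelled $Z'$ has $m'\to-\infty$, so these draws contribute $(1-\omega(r_*\sigma))|\nu|-\chi|\nu_y|$ in the limit.

Since $\int_{u^\perp}\xi\,g(y\xi)\,d\xi=y\int_{u^\perp}\xi\,g$, the terms independent of $y$ cancel. This part equals

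$$-\eta\chi\,\frac{|\nu_1|-|\nu_{-1}|}{r_*}\int_{u^\perp}\xi\,g+o(\eta).$$

*Part 3: $s<0$, weight $\omega$.* This equals $\eta\int_{-\infty}^0\omega(r_*\sigma)\,d\sigma\int_{u^\perp}\xi\,n+o(\eta)=o(\eta)$.

*Part 4: $s<0$, weight $\eta U$.* Here $U\to S_y(s)$ and the indicator tends to one. This part equals $\eta\int\xi\,d\nu^{(2)}+o(\eta)$.

By (4.1), condition (A.5) becomes $H+\eta e^{-1}B\Delta_*+o(\eta)=0$. Solving for $b'$ and absorbing the term $o(|b'|)$ proves the proposition. ∎

## Appendix B. Proofs of the theorems

**Proof of Theorem 4.1.** The unit vectors $\phi_z(x)=e^{-(x-\ell(z))/2}1_{\{x>\ell(z)\}}$ in $L^2(\mathbb R)$ satisfy $\langle\phi_z,\phi_{z'}\rangle=e^{-|\ell(z)-\ell(z')|/2}$. So the $p_j$ are the nonzero eigenvalues of $\mathbb E[\phi_Z\otimes\phi_Z]$, a positive operator of trace one. Let $e_k$ be their $k$th elementary symmetric function.

Take $k$ draws, with ordered losses $\ell_{(1)}\le\dots\le\ell_{(k)}$. In their Gram matrix $G$, subtract $e^{-(\ell_{(i+1)}-\ell_{(i)})/2}$ times row $i$ from row $i+1$, working upwards from the last row. The result is triangular, and

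$$\det G=\prod_{i<k}\big(1-e^{-(\ell_{(i+1)}-\ell_{(i)})}\big).$$

All $k-1$ comparisons can end in refusal only if the losses arrive in strictly increasing order. By exchangeability,

$$\mathrm P(I_1=\dots=I_{k-1}=0)=\frac{\mathbb E\det G}{k!}=e_k.\tag{B.1}$$

For the last equality, apply Cauchy–Binet in an eigenbasis of $\mathbb E[\phi_Z\otimes\phi_Z]$. The draws are independent, and the coordinates of $\phi_Z$ are orthogonal in $L^2(\rho)$. The squared minor indexed by a set $S$ therefore has mean $k!\prod_{j\in S}p_j$.

We also have $\mathrm P(J_0<\dots<J_{k-1})=e_k$. Both binary processes in part 1 are stationary and one-dependent. The probability that such a process equals one on a finite set factors over the maximal intervals of that set. By inclusion–exclusion, these probabilities determine its law. This proves part 1.

Consecutive refusals require increasing losses, so $\|R^k\|\le1/k!$ on bounded functions. Thus $M_\tau=(I+\tau R)^{-1}$ is entire, with norm at most $e^{|\tau|}$. From $K=(I-R)^{-1}(\Pi-R)$ we get

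$$(I-R)(I-(1+\tau)K)=I+\tau R-(1+\tau)\Pi.$$

Since $\Pi$ has rank one, the right side is invertible exactly when $1-(1+\tau)\rho M_\tau1\ne0$. By (B.1), $\rho R^k1=e_{k+1}$. Hence $1-(1+\tau)\rho M_\tau1=-\tau Q(\tau)$, where

$$Q(\tau)=\frac{1-(1+\tau)\prod_j(1-p_j\tau)}{\tau^2}=\sum_{k\ge0}(e_{k+1}-e_{k+2})(-\tau)^k.\tag{B.2}$$

This proves part 2. ∎

**Proof of Theorem 4.2.** Regard $\pi$ as a rank-one operator. By Proposition 3.1, $\|K^k-\pi\|\le2\cdot2^{-k}$. So $\Gamma(\tau)=\sum_{k\ge0}(1+\tau)^k(K^k-\pi)$ is analytic for $|1+\tau|<2$. The rank-one inversion formula gives

$$\Gamma(\tau)=\Big(M_\tau-\frac{(1+\tau)M_\tau\Pi M_\tau}{\tau Q(\tau)}\Big)(I-R)+\frac\pi\tau.$$

Thus $\tau Q\Gamma$ extends to an entire function that vanishes at zero and is bounded by an absolute constant on $|1+\tau|\le6$. By the maximum principle, $Q\Gamma$ is also bounded there by an absolute constant.

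Suppose that no absolute $\gamma_0$ exists. Choose instances $K_n$ and integers $k_n$ with $4^{k_n}\|K_n^{k_n}-\pi_n\|\to\infty$. Pass to a subsequence on which each $p_j^{(n)}$ converges to some $p_j$, and put $\gamma=1-\sum_jp_j$. Since $p_j^{(n)}\le1/j$,

$$\prod_j(1-p_j^{(n)}\tau)=e^{-\tau}\prod_j(1-p_j^{(n)}\tau)e^{p_j^{(n)}\tau}\longrightarrow e^{-\gamma\tau}\prod_j(1-p_j\tau)$$

locally uniformly. Hence $Q_n\to Q_\infty$ locally uniformly. Also $Q_\infty(0)\ge1/2$, because $Q(0)=1-e_2\ge1/2$ in every instance.

By Lemma 4.1, either $Q_\infty$ has no zero in $|1+\tau|\le4$, or $Q_\infty(\tau)=(3-\tau)/4$. Choose $h\in(4,6)$ so that $Q_\infty$ has no further zero in $|1+\tau|\le h$. For large $n$, the functions $\Gamma_n$ are uniformly bounded on the circle $|1+\tau|=h$.

By Hurwitz's theorem, $\Gamma_n$ has at most one pole $\tau_n$ inside this circle. Such a pole is simple, and its residue is uniformly bounded because $Q_n'(\tau_n)\to-1/4$. Lemma 4.1 gives $|1+\tau_n|\ge4$. Cauchy's formula now yields

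$$\|K_n^k-\pi_n\|\le Ch^{-k}+C4^{-k}$$

for all $k$ and all large $n$, a contradiction.

For sharpness, let $\ell$ take the values $0$ and $M$ with equal probabilities. By (B.1), $e_2=(1-e^{-M})/4$ and $e_k=0$ for $k\ge3$. By (B.2), $K$ has the eigenvalue $e_2$, which tends to $1/4$ as $M\to\infty$. ∎

**Proof of Theorem 4.3.** Let $\theta_t=(r_t,b_t)$ be the coordinates of $w_t$, and put $\Phi_*=\Phi(\theta_*)$. By Proposition 4.1, there is $M_1>\Phi_*+2$ such that $\Phi(\theta_2)\le M_1$ for all small $\eta$.

Fix $\epsilon\in(0,1)$. On the compact set $\{\Phi_*+\epsilon\le\Phi\le M_1\}$, Proposition 4.2 gives $\Phi-\Phi\circ\Psi_0\ge2\epsilon'$ for some $\epsilon'\in(0,\epsilon)$. For small $\eta$, we have $|\Phi\circ\Psi_\eta-\Phi\circ\Psi_0|\le\epsilon'$ on $\{\Phi\le M_1\}$. Each step therefore either lowers $\Phi$ by $\epsilon'$ or ends in $\{\Phi\le\Phi_*+2\epsilon\}$.

It follows that $(\theta_t)_{t\ge2}$ stays in a fixed compact set. Moreover, for each neighborhood of $\theta_*$ there is $t_0$ such that $\theta_t$ lies in it for all $t\ge t_0$ and all small $\eta$.

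Put $d_t=|b_t-\eta r_*\Delta_*|$ and fix $\delta\in(0,0.03]$. By Proposition 4.3, for $t\ge t_0(\delta)$ and $\eta\le\eta_0(\delta)$,

$$|r_t-r_*|\le\delta,\qquad d_{t+1}\le(1-e^{-1}+\delta)d_t+C\delta\eta\le\tfrac23d_t+C\delta\eta,$$

where $C$ does not depend on $\delta$. Taking $\delta=0.03$ gives

$$|b_t|\le C\big((2/3)^t+\eta\big)\qquad(t\ge1).\tag{B.3}$$

Since $\Delta(w_t)=\eta b_t/r_t$, taking $\delta$ arbitrarily small gives

$$\limsup_{t\to\infty}|\Delta(w_t)-\eta^2\Delta_*|=o(\eta^2).\tag{B.4}$$

With (2.2), these prove both assertions about $w_T$.

For every $t\ge1$, we have $\eta\,\mathbb E\zeta(X)=L^*\le L(w_t)\le C\sqrt\eta$. Hence $\alpha_t\asymp\log(1/\eta)$, uniformly in $t$. By (B.3), for $T\ge2$,

$$|\Delta(f_T)|\le\frac{\sum_{t\le T}\alpha_t|b_t|}{\sum_{t\le T}\alpha_t\,w_t\cdot u}\le C\,\frac{1+T\eta}{(T-1)/\eta}\le C\big(\eta/T+\eta^2\big).$$

Finally, $\Delta(f_T)$ is the average of the $\Delta(w_t)$ with weights $\alpha_t\,w_t\cdot u$. For fixed $\eta$, these weights lie between two positive constants. So (B.4) also holds for $f_T$, and (2.2) completes the proof. ∎

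**Proof of Theorem 4.4.** Here $\partial_uq=0$ on $u^\perp$ and $\int_{u^\perp}\xi\,g=0$. Both $\nu_1$ and $\nu_{-1}$ have density $g\zeta$ on $\{s<0\}$, and

$$\int\xi\,g(s,\xi)\zeta(s,\xi)\,d\xi>0\qquad\text{for every }s<0.\tag{B.5}$$

Since $S_y(s)>0$, formula (4.1) gives $\Delta_*\ne0$. Theorem 4.3 then gives the bounds for $f_T$.

Now let $v=v_\lambda$, so that $\mathbb E[1_{\{v\cdot V<1\}}V]=2\lambda v$. The law of $V$ is $P_0+\eta(\nu-\check\nu)$. Here $P_0$ has density $2g$ on $\{s>0\}$, and $\check\nu$ is the reflection of $\nu$ through the origin. Since $xg(x)=-\nabla g(x)$, the divergence theorem on $\{s>0,\ v\cdot V<1\}$ gives

$$\int1_{\{v\cdot V<1\}}V\,dP_0=c_1u-c_2v$$

for some $c_1\in[0,1]$ and $c_2\ge0$ depending on $v$. Therefore

$$(c_2+2\lambda)v=c_1u+\eta N,\qquad N=(N_1,N_2)=\int\big(1+1_{\{|v\cdot V|<1\}}\big)V\,d\nu.\tag{B.6}$$

For small $\eta$ we have $\mathbb EV\ne0$, so $v\ne0$. The excess risk of $v$ is at least $(1-2\eta)/\pi$ times its angle to $u$. We may therefore assume that $v\cdot u>0$ and $|\Delta(v)|\le\sqrt\eta$.

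Replacing $\{|v\cdot V|<1\}$ by $\{|s|<1/(v\cdot u)\}$ changes $N_2$ by $O(\sqrt\eta)$, uniformly in $\lambda$. By (B.5), for small $\eta$,

$$N_2\ge\int\xi\,d\nu-O(\sqrt\eta)\ge c.$$

In particular, (B.6) forces $c_2+2\lambda>0$. Since $N_1\le0$, its first coordinate gives $0<c_1+\eta N_1\le1$. Hence

$$|\Delta(v)|=\frac{\eta N_2}{c_1+\eta N_1}\ge c\eta.$$

The angle bound now gives $L(v)-L^*\ge c\eta$, uniformly in $\lambda$. ∎
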